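# Shortest Path Routing at the Full-Information Rate without Probes: Uncoordinated Multi-Source Learning under Adversarial Attack

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source that learns its route from its own packets, in an attacked network with $n$ links, has worst-case regret of order $\sqrt{knt}$ over $t$ slots against paths of $k$ hops. We ask how much of the factor $\sqrt n$ remains when other source–destination pairs also route and share what they observe. Nobody sends probes, and every pair must keep its own regret small. We show that only a logarithm remains. Suppose the two ends of every link form an active pair, as they do under all-pairs traffic. Then, on any directed graph, each pair can have regret at most $16|P|\sqrt{t\ln 2n}$ against each of its paths $P$. In the worst case this order cannot be improved even by revealing every link in every slot. If $n_0$ links have no such pair, the regret is $O(\sqrt{k(k+n_0)t\ln n})$. If all nodes of an acyclic network of out-degree $D$ send to one sink, it is $O(k\sqrt{Dt\ln n})$. In contrast, a hop limit on the routes can force regret $\Omega(\sqrt{nt})$ even with all pairs active.

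**Index Terms.** Shortest path routing, online learning, cooperative semi-bandits, individual regret, entropic flows.

## I. Introduction

In online shortest path routing (SPR), a source sees the delay of a link only when its packet crosses that link. If the delays may be set by an attacker, the minimax regret is of order $\sqrt{knt}$, where $n$ is the number of links and $k$ is the path length [3]. If all delays were revealed after each slot, the regret would be $O(k\sqrt{t\ln n})$ [4]. The polynomial dependence on $n$ is the cost of exploration.

A network usually carries many flows, and their sources can pool their measurements. Zhou, Cheng and Wu [1] consider this setting under attack. They distinguish coordinated from uncoordinated sources, and express the gain through the overlap of the sources' path sets. Their model suggests the following question.

*If every pair in a network routes for itself and shares what it sees, does any pair still have to pay for exploration?*

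The answer is not obvious. The pair $(u,v)$ could measure the link $(u,v)$ in every slot, but its regret would be linear whenever some detour is better. It must therefore be free to abandon the link, while other pairs may still need to know its delay.

We show that these interests can be aligned at no cost in the order of the regret. The reason is Bellman's principle: a link that is useless to its own two ends is useless to everybody. The main work is to prove a quantitative version of this principle for a randomized learning rule with optimal regret. We call a link *owned* if its two ends form an active pair. Our contributions are as follows.

*1)* If every link is owned, one uncoordinated algorithm gives each pair regret $O(|P|\sqrt{t\ln n})$ against each path $P$. The graph may have cycles, and the algorithm knows neither the horizon nor $|P|$ (Theorems 1 and 2).

*2)* With the same algorithm, a non-adjacent pair whose best path has a margin suffers bounded regret, whatever happens elsewhere in the network (Theorem 3).

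*3)* For arbitrary traffic, only unowned links contribute a polynomial factor. For traffic to a single sink in an acyclic network, only the out-degree does (Theorems 4 and 5).

*4)* Having an owner on every link is not enough by itself. A hop limit breaks Bellman's principle and brings back the factor $\sqrt n$ (Theorem 6).

Section II reviews related work and Section III gives the model. Sections IV and V state the results, and Section VI discusses implementation. Sections VII and VIII contain the proofs. Section IX concludes.

## II. Related Work

Adversarial SPR with link-level feedback was studied by György *et al.* [2]. Audibert, Bubeck and Lugosi [3] obtained the minimax rate $\sqrt{knt}$. Zimmert, Luo and Wei [5] attained it together with logarithmic regret in stochastic environments. Our base learner is the Component Hedge algorithm of Koolen, Warmuth and Kivinen [4], with importance-weighted losses as in [3].

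The closest works on routing are He *et al.* [6] and Zhou, Cheng and Wu [1]. The first treats stochastic links, dedicated probes and cooperating sources. The second states adversarial bounds ranging from $4k\sqrt{tn\ln n}$, when the path sets do not overlap, to $4k\sqrt{t(n/m)\ln n}$, when those of $m$ pairs overlap completely. In our setting, different pairs have no path in common, and there are no probes.

Cooperative adversarial bandits have mostly been studied with a common action set [7], [8]. For semi-bandits with a common action set, the bound of Della Vecchia and Cesari [9] gives $m$ fully connected agents an average regret of $O(\sqrt{knt(n/m+k)\ln n})$. When the action sets differ, an average does not protect an individual pair. Wen [10] obtains $\tilde\Theta(k\sqrt t+\sqrt{\alpha kt})$ when side observations come from a given feedback graph with independence number $\alpha$. Our side observations are produced by other learners and cost them regret.

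In stochastic bandits it is known that an agent can achieve bounded regret by free riding on others [11], and that heterogeneous agents can explore for one another [12]. Theorem 3 is a result of that type. We know of no earlier result that gives every pair in a network the adversarial full-information rate from routed traffic alone.

We borrow three further tools: the exploration floor of [13] and [1], implicit exploration [14], and a level-set argument modeled on the Nash-Williams bound for electrical networks [15]. The new ingredients are the link discounts and the two comparison inequalities between flows of different pairs, Lemmas 1 and 3.

## III. Problem Formulation

### A. Network Model

The network is a directed graph $G=(V,E)$ with $n\ge2$ links and without self-loops or parallel links. Cycles are allowed, and an undirected edge is modeled by two opposite links. Paths are simple, and $|P|$ is the number of links of $P$. For a vector $a$ on the links and a set $A$ of links, we write $a(A)=\sum_{e\in A}a(e)$. Throughout,
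$$\lambda=\ln(2n).$$

The traffic is a set $\mathcal D$ of *active* pairs $(s,d)$, with $d\neq s$ reachable from $s$. A link $(u,v)$ is *owned* if $(u,v)\in\mathcal D$, and this pair is its *owner*. The owner may use any path from $u$ to $v$. We write $n_0$ for the number of unowned links.

### B. Problem Description

In slot $t$, the environment draws losses $\ell_t\in[0,1]^E$ from a law that may depend on the whole past $\mathcal F_{t-1}$. Simultaneously, each active pair selects a path $I_t^{sd}$ and suffers $\ell_t(I_t^{sd})$. The losses of the traversed links are then shared among all pairs. Nothing else is observed.

Let $L_t=\sum_{r\le t}\ell_r$. The regret of $(s,d)$ against an $s$–$d$ path $P$ is
$$R^{sd}(t,P)=\mathbb E\Big[\sum_{r=1}^t\ell_r(I_r^{sd})-L_t(P)\Big].$$
We want this to be small for all active pairs at once. As in [2], [3], the comparator is evaluated on the losses that actually occurred. We do not consider policy regret.

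### C. The Regimes of the Environment

The *adversarial regime* is the model above with no further assumption.

We treat the benign regimes through one condition. Let $\bar L_t=\sum_{r\le t}\mathbb E[\ell_r\mid\mathcal F_{r-1}]$. A pair has *margin $\Delta>0$ after time $\tau$* if it has a path $P^*$ such that, almost surely,
$$\bar L_t(P)\ge \bar L_t(P^*)+\Delta t\qquad\text{for all its paths }P\ne P^*\text{ and all }t\ge\tau .$$
This holds in the stochastic regime if the best path is unique. It also holds in the contaminated and mixed regimes of [1] as long as the attack leaves $P^*$ a linear lead.

## IV. Multi-Source SPR When Every Link Is Owned

### A. Routing by Entropic Flows

A *unit flow* for $(s,d)$ is a vector $x\in\mathbb R_{\ge0}^E$ with net outflow $1$ at $s$, $-1$ at $d$, and $0$ elsewhere. It may contain circulations. Its length is $\|x\|=\sum_e x_e\ge1$. For prices $c\in\mathbb R^E$, let
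$$H_c(x)=\sum_e\big(c_ex_e+x_e\ln x_e-x_e\big).$$
This function is strictly convex and coercive, so it has a unique minimizer $X(s,d;c)$ among the unit flows. Since $x\ln x$ has slope $-\infty$ at zero, the minimizer is positive on every link that some unit flow uses.

To route along a unit flow $x$, we decompose it greedily, starting with remaining value $1$. At each step, a fixed rule picks an $s$–$d$ path with positive residual flow, taking the direct link first if there is one. The weight of this path is the smaller of its bottleneck and the remaining value, and is subtracted from both the flow and the value. The result is a distribution on at most $n$ paths whose link marginals $p$ satisfy $p\le x$. The direct link has probability $\min\{1,x_{(s,d)}\}$.

Below, $\mathbf 1_{(s,d)}$ is the indicator vector of the link $(s,d)$, and is zero if there is no such link.

---

**Algorithm 1** (run by each active pair $(s,d)$)

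*Parameters:* $K>0$, $\varepsilon_t\in[0,1]$ and $\gamma_t\ge0$. Set $\eta_t=\sqrt{\lambda/(Kt)}$ and $\tilde L_0=0$.

For $t=1,2,\dots$:

1. Form the common prices $c_t(e)=5\lambda+\eta_t\tilde L_{t-1}(e)$.
2. Compute $x_t=X(s,d;\,c_t-2\lambda\mathbf 1_{(s,d)})$.
3. If $(s,d)$ is a link, take it with probability $\varepsilon_t$. In all other cases, draw a path from the decomposition of $x_t$. Pairs randomize independently.
4. For an owned link $e$, let $O_t(e)$ indicate that its owner used it. For an unowned link, let $O_t(e)$ indicate that some pair used it. With $\rho_t(e)=\Pr[O_t(e)=1\mid\mathcal F_{t-1}]$ and $0/0=0$, update the shared table by
$$\tilde\ell_t(e)=\frac{\ell_t(e)O_t(e)}{\rho_t(e)+\gamma_t},\qquad \tilde L_t=\tilde L_{t-1}+\tilde\ell_t .$$

---

The constant $5\lambda$ is a toll per hop, and $2\lambda$ is a discount that an owner gives to its own link.

The cost of partial feedback is governed by $\sum_ep_t(e)/\rho_t(e)$, which can equal $n$ for a lone source. A simple calculation shows why it can be much smaller here. Suppose $G$ is acyclic, its longest path has $k$ links, and all pairs use exponential weights over paths with common link weights. Then
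$$\Pr_{sd}[\text{use }(u,v)]=\Pr_{sd}[\text{visit }u\text{ and }v]\cdot\Pr_{uv}[\text{use }(u,v)],$$
so the sum is at most $\binom{k+1}{2}$. The standard analysis turns this into regret $O(k^2\sqrt{t\ln n})$. That bound loses a factor $k$, depends on the longest path, and needs acyclicity.

Entropic flows have no such product formula. Lemma 1 shows that they nevertheless keep the sum below $8\|x_t\|$ on every graph.

### B. Performance Results in Different Regimes

In Theorems 1–3, every link is owned, and any further pairs may be active.

*1) Adversarial regime.*

**Theorem 1.** Let $K=8$, $\gamma_t=0$ and $0\le\varepsilon_t\le t^{-1/2}$. For every active pair $(s,d)$, every $s$–$d$ path $P$ and every $t$,
$$R^{sd}(t,P)\le16\,|P|\sqrt{t\ln 2n}.$$

This order is optimal. Take $m\geq 2$ internally disjoint $s$–$d$ paths of $k\ge2$ links each, and give all links of a path the same loss. Even with full information, the lower bound for $m$ experts [16] forces regret $\Omega(k\sqrt{t\ln m})$ for large $t$. For $k\le\sqrt n$, this is $\Omega(k\sqrt{t\ln n})$.

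Against an adaptive attacker, the best path in hindsight is random. Implicit exploration handles this stronger comparator.

**Theorem 2.** Let $K=24$, $\gamma_t=\eta_t$ and $\varepsilon_t=0$. For every active pair, every $t$, and every $k$ for which the pair has a path of at most $k$ links,
$$\mathbb E\Big[\sum_{r=1}^t\ell_r(I^{sd}_r)-\min_{|P|\le k}L_t(P)\Big]\le30\,k\sqrt{t\ln2n}.$$

*2) Stochastic, contaminated and mixed regimes.*

**Theorem 3.** Use the parameters of Theorem 1, with $\varepsilon_t$ positive and non-increasing. Let $(s,d)$ be an active pair whose paths have at most $k$ links, and suppose it has margin $\Delta\le k$ after time $\tau$. Let $t_0\ge\tau$ be a positive integer such that
$$t\varepsilon_t\ge200\,(k/\Delta)^2\ln(2nt)\qquad\text{for all }t\ge t_0 .$$
Then, for all $t$,
$$R^{sd}(t,P^*)\le16\,|P^*|\sqrt{t_0\ln 2n}+1+\sum_{r\le t}\varepsilon_r .$$
The last sum can be dropped unless $(s,d)$ is a link different from $P^*$.

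With $\varepsilon_t=t^{-1/2}$ and $\tau=1$, the regret is $O\big(k^3\Delta^{-2}\ln^{3/2}(2nk/\Delta)\big)$ uniformly in $t$, except for owners whose link is beaten by a detour. With $\varepsilon_t=\min\{t^{-1/2},\ln^2(2nt)/t\}$, the last sum is only $O(\ln^3(2nt))$, but $t_0$ becomes exponential in $(k/\Delta)^2$. We do not claim that these dependences on $k$ and $\Delta$ are optimal.

## V. Other Traffic Patterns and Hop Limits

### A. Arbitrary Traffic

**Theorem 4.** Let $\mathcal D$ be arbitrary and fix $k\ge1$. Run Algorithm 1 with $K=8+n_0/k$ and $\gamma_t=\varepsilon_t=0$. For every active pair and each of its paths $P$ with $|P|\le k$,
$$R^{sd}(t,P)\le6\sqrt{k\,(8k+n_0)\,t\ln2n}.$$

The term $n_0$ is necessary. In the network described after Theorem 1, let only $(s,d)$ be active, so that $n_0=km$. The $m$-armed bandit lower bound [17] then gives $\Omega(k\sqrt{mt})=\Omega(\sqrt{kn_0t})$ for $t\ge m$. Up to the logarithm, Theorem 4 thus interpolates between the full-information rate and the single-source rate.

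### B. Traffic to a Single Sink

In a sensor network, most links are unowned because all nodes report to one sink $d$. Assume that $G$ is acyclic, that every node reaches $d$, and that $\mathcal D=\{(s,d):s\ne d\}$. Each node now looks after its outgoing links.

**Algorithm 2.** Use the prices of Algorithm 1, with $\gamma_t=\varepsilon_t=0$. For each link $h$ leaving $s$, let
$$x^h_t=X(s,d;\,c_t-4k\lambda\mathbf 1_h).$$
Node $s$ picks one of its outgoing links $h$ uniformly at random and draws its path from $x_t^h$. In the update, $O_t(e)$ indicates that the packet originating at the tail of $e$ used $e$.

**Theorem 5.** Suppose that paths have at most $k$ links and out-degrees are at most $D$. With $K=D$, Algorithm 2 satisfies
$$R^{sd}(t,P)\le13\,k\sqrt{Dt\ln2n}$$
for every source $s$, every $s$–$d$ path $P$ and every $t$.

For bounded degree, this is again the full-information order, now with only $|V|-1$ flows. Two disjoint paths of $k$ links give a lower bound $\Omega(k\sqrt t)$, and $D$ disjoint two-hop paths give $\Omega(\sqrt{Dt})$. We leave the optimal joint dependence on $k$ and $D$ open.

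### C. Hop Limits

One might suspect that Theorem 1 holds simply because each link has a pair that is able to measure it. The next result rules out this explanation.

**Theorem 6.** For each $m\ge2$, there is an acyclic network with $n=3m+1$ links that has the following property. Let all connected pairs be active, and restrict both routes and comparators to at most two hops. For every algorithm, even a centrally coordinated one, and every $t\ge m^3$, there are i.i.d. losses under which some pair has regret at least $\sqrt{mt}/32$.

Without the restriction, Theorem 1 gives every pair of the same network regret $O(\sqrt{t\ln m})$, against a larger set of comparators.

## VI. Implementation

When every link is owned, Algorithm 1 works like a link-state protocol. Each owner computes $\rho_t(e)$ from its own flow and advertises the single number $\tilde L_t(e)$. No pair needs to know how many other pairs are active or how they route. Since only one-hop packets enter the estimates, Theorems 1–3 also hold when sources observe only end-to-end delays.

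In each slot, a pair solves one minimum-cost flow problem with a separable convex objective and performs one flow decomposition. Paths are never enumerated. The analysis assumes exact minimizers.

## VII. Proofs of Regrets When Every Link Is Owned

### A. The Covering Inequality

**Lemma 1.** Let $c_e\ge5\lambda$ for all $e$. For each connected pair, let $x^{sd}=X(s,d;c-2\lambda\mathbf 1_{(s,d)})$. For each link $e=(u,v)$, let $q_e=\min\{1,x^{uv}_e\}$. Then every $x=x^{sd}$ satisfies $\max_ex_e\le1.1$ and
$$\sum_{e\in E}\frac{x_e}{q_e}\le8\,\|x\| .$$

*Proof.* Put $N=2n\ge4$, so that $\lambda=\ln N$.

*Step 1: potentials.* Add the reverse of each link, where it is missing, at a price $M\ge5\lambda$. The enlarged graph has at most $N$ links. As $M\to\infty$, the objective value of each minimizer stays at most the minimum on $G$. Hence the minimizers stay bounded, their flow on the added links tends to zero, and every limit point is optimal on $G$. By uniqueness, they converge to the minimizers on $G$. Since $q_e>0$ on $G$, it suffices to prove the lemma in the enlarged graph.

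There, every link lies on a cycle, so all minimizers are strictly positive. Let $h$ denote the link $(s,d)$, if it exists, and let $c'=c-2\lambda\mathbf 1_h\ge3\lambda$. The Lagrange conditions give a function $\phi:V\to\mathbb R$ with
$$x_f=\exp\big(-c'_f+\phi(b)-\phi(a)\big)\qquad\text{for every link }f=(a,b). \tag{1}$$
A link with $\phi(b)\le\phi(a)$ therefore carries at most $N^{-3}$. The net outflow of $x$ from any set $\{\phi\le\omega\}$ is at most $1$. Thus, for every real $\omega$,
$$\sum_{f=(a,b):\ \phi(a)\le\omega<\phi(b)}x_f\le1+N^{-2}\le1.1 . \tag{2}$$
In particular, $x_f\le1.1$ for all $f$. The same holds for the flow of every other pair.

*Step 2: the easy links.* The links with $q_e\ge1/2$ contribute at most $2\|x\|$ to the sum. If $q_h<1/2$, the link $h$ contributes $1$. The links with $x_e\le q_e/N$ contribute at most $1$ in total. Since $\|x\|\ge1$, these three classes contribute at most $4\|x\|$.

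Call the remaining links *hard*, and fix a hard link $e=(u,v)$. Thus $e\ne h$, $q:=q_e<1/2$, and $x_e>q/N$. Let $y=x^{uv}$, so that $y_e=q$, and let $\chi$ be the potential of $y$. Define
$$\psi=\phi-\chi,\qquad \delta_f=\psi(b)-\psi(a)\ \text{ for }f=(a,b),\qquad Y=\sum_{f\ne e}y_f .$$
Comparing (1) for the two flows gives
$$x_f=y_f\exp(\delta_f)\ \ (f\ne e,h),\qquad x_h=N^2y_h\exp(\delta_h),\qquad x_e=N^{-2}q\exp(\delta_e).$$
The last identity and $x_e>q/N$ imply $\delta_e>\lambda$.

*Step 3: the owner of a hard link has a long flow.* Fix $\theta\in(\psi(u),\psi(v))$ and let $S=\{\psi\le\theta\}$. Let $A$ be the set of links other than $e$ that leave $S$, and let $B$ be the set of links that enter $S$. Since $u\in S$ and $v\notin S$,
$$y(A)-y(B)=1-q .$$
On $A$ we have $\delta_f>0$ and $x_f\ge y_f(1+\delta_f)$. On $B\setminus\{h\}$ we have $x_f\le y_f$.

We claim that $h\notin B$. Otherwise $d\in S$ and $s\notin S$, so the net outflow of $x$ from $S$ is $-1$. But this outflow is at least $y(A)-y(B)-x_h\ge1/2-1.1>-1$, a contradiction. Consequently,
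$$1\ge x(A)-x(B)\ge1-q+\sum_{f\in A}y_f\delta_f .$$
So $\sum_{f\in A}y_f\delta_f\le q$, while $y(A)\ge1/2$. The Cauchy–Schwarz inequality gives
$$\sum_{f\in A}\frac{y_f}{\delta_f}\ge\frac1{4q}.$$
Now integrate over $\theta\in(\psi(u),\psi(v))$. A link with $\delta_f>0$ belongs to $A$ for a set of levels of measure at most $\delta_f$, and no other link ever belongs to $A$. Hence
$$Y\ge\frac{\delta_e}{4q}\ge\frac{\lambda}{4q}. \tag{3}$$

*Step 4: the flow $x$ is long between the levels $\phi(u)$ and $\phi(v)$.* Since $Y\le1.1N$, inequality (3) gives $q\ge N^{-2}$. Thus $x_e>N^{-3}$, and (1) implies $\phi(u)<\phi(v)$.

Let $\bar\phi$ be $\phi$ clipped to the interval $[\phi(u),\phi(v)]$, and put
$$z_f=\exp\big(-c_f+\bar\phi(b)-\bar\phi(a)\big)\qquad\text{for }f=(a,b).$$
For $f\ne e$, the quantity $\ln(y_f/z_f)$ is the increment of $\chi-\bar\phi$ along $f$. With $e$ removed, $y$ is a $u$–$v$ flow of value $1-q$. Also, $\bar\phi=\phi$ at $u$ and $v$. Therefore
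$$\sum_{f\ne e}y_f\ln\frac{y_f}{z_f}=-(1-q)\,\delta_e<0 .$$
Since $y\ln(y/z)\ge y-z$, we conclude that $Y\le\sum_{f\ne e}z_f$.

Say that $f=(a,b)$ is *inside* $e$ if $\phi(a)<\phi(b)$ and the midpoint $\omega_f=(\phi(a)+\phi(b))/2$ lies in $(\phi(u),\phi(v))$. In that case $z_f\le x_f$, by (1).

If $f$ is not inside $e$, then either $\phi$ does not increase along $f$, or clipping removes at least half of the increase. Using (1) and $x_f\le1.1$, we get
$$\bar\phi(b)-\bar\phi(a)\le\tfrac12\big(\phi(b)-\phi(a)\big)^+\le\tfrac12(c_f+\ln1.1).$$
So $z_f\le\sqrt{1.1}\,N^{-5/2}$, and all such links together contribute at most $\sqrt{1.1}\,N^{-3/2}\le0.14$. Combining this with (3),
$$\frac1{q_e}\le\frac4\lambda\Big(0.14+\sum_{f\text{ inside }e}x_f\Big). \tag{4}$$

*Step 5: summation.* Multiply (4) by $x_e$ and sum over the hard links. The potential $\phi$ does not depend on $e$. For a fixed $f$, every link $e$ that has $f$ inside it crosses the level $\omega_f$ upward. By (2), these links carry a total flow of at most $1.1$. Hence
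$$\sum_{e\text{ hard}}\frac{x_e}{q_e}\le\frac{4}{\ln4}\,(0.14+1.1)\,\|x\|\le4\|x\| .$$
Together with Step 2, this proves the lemma. ∎

### B. The Adversarial Regime

We use the standard analysis of a regularized leader, keeping one term that is usually discarded. Define
$$g_r(e)=\frac{1-\exp(-\eta_r\tilde\ell_r(e))}{\eta_r}\ge0,\qquad \frac1{\eta_0}=0 .$$

**Lemma 2.** Let $\beta\in\mathbb R^E$, $\Psi=H_\beta$ and $x_r=X(s,d;\beta+\eta_r\tilde L_{r-1})$. Then, for every $s$–$d$ path $P$, viewed as a unit flow,
$$\sum_{r=1}^t\Big[\langle x_r,g_r\rangle+\Big(\frac1{\eta_r}-\frac1{\eta_{r-1}}\Big)\Psi(x_r)\Big]\le\tilde L_t(P)+\frac{\Psi(P)}{\eta_t}.$$

*Proof.* Let $F_r$ be the minimum of $\langle\tilde L_r,x\rangle+\Psi(x)/\eta_r$ over unit flows, with $F_0=0$. Let $J_r=\langle\tilde L_{r-1},x_r\rangle+\Psi(x_r)/\eta_r$. By the definition of $F_{r-1}$,
$$J_r\ge F_{r-1}+\Big(\frac1{\eta_r}-\frac1{\eta_{r-1}}\Big)\Psi(x_r).$$
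Discard the links that no unit flow uses. First-order optimality of $x_r$ gives, for every unit flow $x$,
$$\langle\tilde L_{r-1},x\rangle+\frac{\Psi(x)}{\eta_r}=J_r+\frac1{\eta_r}\sum_e\Big(x_e\ln\frac{x_e}{x_r(e)}-x_e+x_r(e)\Big).$$
Add $\langle\tilde\ell_r,x\rangle$ to both sides, and minimize the right side over each coordinate separately. This gives $F_r\ge J_r+\langle x_r,g_r\rangle$. Sum over $r$ and use $F_t\le\tilde L_t(P)+\Psi(P)/\eta_t$. ∎

In Algorithm 1 we have $3\lambda\le\beta_e\le5\lambda$, so $\Psi(P)\le5\lambda|P|$. By Jensen's inequality and $\|x\|\ge1$, we have $\sum_ex_e\ln x_e\ge-\|x\|\ln n$. Hence
$$\Psi(x)\ge(3\lambda-\ln n-1)\|x\|\ge\lambda\|x\|.$$
Also, $\lambda(1/\eta_r-1/\eta_{r-1})\ge K\eta_r/2$. Let $p_r\le x_r$ be the link marginals of the decomposition of $x_r$. Lemma 2 now gives, surely and for all $P$ at once,
$$\sum_{r=1}^t\Big[\langle p_r,g_r\rangle+\frac{K\eta_r}2\|x_r\|\Big]\le\tilde L_t(P)+5|P|\sqrt{K\lambda t}. \tag{5}$$

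Let $\mathbb E_r$ denote expectation given $\mathcal F_{r-1}$ and $\ell_r$. We always have $\mathbb E_r\tilde\ell_r(e)\le\ell_r(e)$. If $\rho_r(e)>0$, then also $\mathbb E_r\tilde\ell_r(e)\ge\ell_r(e)-\gamma_r/\rho_r(e)$ and $\mathbb E_r\tilde\ell_r(e)^2\le1/\rho_r(e)$. Since $1-\exp(-a)\ge a-a^2/2$ for $a\ge0$,
$$\mathbb E_r\,g_r(e)\ge\ell_r(e)-\frac{\gamma_r+\eta_r/2}{\rho_r(e)} . \tag{6}$$
Finally, the owner of $e$ uses it with probability $\rho_r(e)\ge q_e$, where $q_e$ is computed from the prices $c_r$. Lemma 1 therefore gives
$$\sum_{e\text{ owned}}\frac{p_r(e)}{\rho_r(e)}\le8\|x_r\| . \tag{7}$$

*Proof of Theorem 1.* By (6) and (7),
$$\mathbb E_r\langle p_r,g_r\rangle\ge\langle p_r,\ell_r\rangle-4\eta_r\|x_r\|.$$
With $K=8$, the last term cancels against the second term in (5). Hence
$$\mathbb E\Big[\sum_{r\le t}\langle p_r,\ell_r\rangle-L_t(P)\Big]\le5\sqrt8\,|P|\sqrt{\lambda t}.$$
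The conditional expected loss of the pair in slot $r$ is at most $\langle p_r,\ell_r\rangle+\varepsilon_r$. Moreover, $\sum_{r\le t}\varepsilon_r\le2\sqrt t\le1.7\sqrt{\lambda t}$. The claim follows because $5\sqrt8+1.7<16$. ∎

*Proof of Theorem 2.* Now $\gamma_r+\eta_r/2=3\eta_r/2$, and the same cancellation occurs with $K=24$. So the expectation of the left side of (5) is at least the expected total loss of the pair.

Let $Z=\max_e(\tilde L_t(e)-L_t(e))^+$, and apply (5) to the best path in hindsight among those with at most $k$ links. The quantity to be bounded is then at most $k\,\mathbb EZ+5k\sqrt{K\lambda t}$.

We bound $\mathbb EZ$ as in [14]. For $r\le t$, put $a=\eta_t\ell_r(e)O_r(e)/\rho_r(e)$. Since $\gamma_r\ge\eta_t$,
$$\eta_t\tilde\ell_r(e)\le\frac a{1+a}\le\ln(1+a).$$
Thus $\mathbb E_r\exp(\eta_t\tilde\ell_r(e))\le1+\eta_t\ell_r(e)\le\exp(\eta_t\ell_r(e))$. Iterating over $r$ gives $\mathbb E\exp\big(\eta_t(\tilde L_t(e)-L_t(e))\big)\le1$. Hence $\mathbb E\exp(\eta_tZ)\le n+1$, and $\mathbb EZ\le\lambda/\eta_t=\sqrt{K\lambda t}$. Finally, $6\sqrt{24}<30$. ∎

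### C. The Regimes with a Margin

*Proof of Theorem 3.* Theorem 1 covers the first $t_0$ slots. Fix $t\ge t_0$ and consider slot $t+1$.

Up to time $t$, the martingale $\tilde L_r(e)-\bar L_r(e)$ has increments bounded in absolute value by $1/\varepsilon_t$. Its conditional variances are also at most $1/\varepsilon_t$. Let $a=\Delta t/(4k)\le t/4$. Bernstein's inequality for martingales [18] gives
$$\Pr\big[|\tilde L_t(e)-\bar L_t(e)|\ge a\big]\le2\exp\Big(-\frac{\varepsilon_ta^2}{2(t+a/3)}\Big)\le2(2nt)^{-5}.$$
Outside an event of probability $2n(2nt)^{-5}$, every path $P\ne P^*$ therefore satisfies
$$\tilde L_t(P)-\tilde L_t(P^*)\ge\Delta t/2 .$$
Assume that this holds.

Let $x=x_{t+1}$, and let $c'$ be the discounted prices of the pair. Optimality in the direction $P-P^*$ shows that $\sum_{f\in P}(c'_f+\ln x_f)$ equals the same sum over $P^*$. If $P$ has weight $w$ in the decomposition of $x$, then $x_f\ge w$ along $P$. Using $x_f\le1.1$ along $P^*$, we get
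$$w^k\le\prod_{f\in P}x_f\le1.1^k\exp\big(5\lambda k-\eta_{t+1}\Delta t/2\big).$$
We have $\eta_{t+1}t\ge\sqrt t/4$ and $\sqrt t\ge t\varepsilon_t\ge200(k/\Delta)\ln(2nt)$. Hence $w\le1.1(2nt)^{-20}$.

The decomposition has at most $n$ paths. Including the exceptional event, a path drawn from it differs from $P^*$ with probability at most $4n(2nt)^{-5}$. Such a draw costs at most $k\le n$, and the resulting expected costs sum to less than $1$ over all $t$.

Forced use of the direct link costs at most $\varepsilon_{t+1}$ in expectation. It costs nothing if that link is $P^*$ or does not exist. ∎

## VIII. Proofs for Other Traffic Patterns and Hop Limits

### A. Arbitrary Traffic

*Proof of Theorem 4.* Lemma 1 does not depend on which pairs are active, so (5)–(7) remain valid. An unowned link has $\rho_r(e)\ge p_r(e)$. Applying (6) to the links with $p_r(e)>0$ gives
$$\mathbb E_r\langle p_r,g_r\rangle\ge\langle p_r,\ell_r\rangle-4\eta_r\|x_r\|-n_0\eta_r/2 .$$
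Since $K\ge8$ and $n_0\le kK$, inequality (5) yields
$$R^{sd}(t,P)\le5k\sqrt{K\lambda t}+n_0\sqrt{\lambda t/K}\le6k\sqrt{K\lambda t}.$$
This is the stated bound. ∎

### B. Traffic to a Single Sink

In an acyclic graph, the decomposition of a unit flow is exact. Hence $p=x$, $x_e\le1$ and $\|x\|\le k$. We omit the slot index in the next lemma.

**Lemma 3.** In Algorithm 2, let $h$ leave $s$, and let $e=(u,v)$ with $u\ne s$. Then
$$x^e_e\ge\min\{1/2,\ n\,x^h_e\}.$$

*Proof.* Write $x=x^h$, $y=x^e$ and $q=y_e$. Suppose that $q<1/2$ and $q<nx_e$. Then $x_e>0$, so $u$ is reachable from $s$.

Let $V_u$ be the set of nodes reachable from $u$, including $u$. It does not contain $s$. Both flows are positive on the links with tail in $V_u$, and $y$ vanishes on all other links. Subtracting the two potentials gives a function $\psi$ on $V_u$ such that
$$x_f=y_f\exp\big(\psi(b)-\psi(a)\big)\qquad\text{for }f=(a,b)\ne e,\ a\in V_u,$$
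and $x_e=q\exp(-4k\lambda+\psi(v)-\psi(u))$. The last identity and $q<nx_e$ give
$$\psi(v)>\psi(u)+3k\lambda .$$

The decomposition of $y$ contains a path that avoids $e$ and has weight at least $1/(2n)$. Along this path $x_f/y_f\le2n$, so $\psi(d)\le\psi(u)+k\lambda$. With $\theta=\max\{\psi(u),\psi(d)\}$, it follows that $\psi(v)>\theta+2k\lambda$.

The decomposition of $x$ contains a path through $e$ of weight at least $x_e/n$. Follow it from $v$ until $\psi$ first drops to $\theta$ or below. This takes at most $k$ links, so one of these links, $f^*=(a,b)$, has $\psi(a)>\theta$ and $\psi(a)-\psi(b)>2\lambda$. For this link,
$$y_{f^*}-x_{f^*}\ge(4n^2-1)\,x_{f^*}>nx_e>q .$$

Let $S=\{w\in V_u:\psi(w)\ge\psi(a)\}$. This set contains none of $s$, $u$ and $d$, so $y-x$ has zero net outflow from $S$. On the links leaving $S$, which include $f^*$, we have $y\ge x$. On the links entering $S$, other than $e$, we have $y\le x$. Therefore $y_{f^*}-x_{f^*}\le y_e=q$, a contradiction. ∎

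*Proof of Theorem 5.* Let $\bar x_r$ be the average of $x_r^h$ over the links $h$ leaving $s$. This is the vector of link marginals of $I_r^{sd}$.

A link leaving $s$ has $\rho_r(e)=\bar x_r(e)$. Any other link has $\rho_r(e)\ge x^e_r(e)/D$, so Lemma 3 gives $x_r^h(e)/\rho_r(e)\le D(2x^h_r(e)+1/n)$. Therefore
$$\sum_e\frac{\bar x_r(e)}{\rho_r(e)}\le D+D(2k+1)\le4kD .$$
Apply Lemma 2 for each $h$, with $\beta=5\lambda-4k\lambda\mathbf 1_h$. Here $\Psi\ge-4k\lambda$ on unit flows, and $\Psi(P)\le5k\lambda$. Averaging over $h$ gives
$$\sum_{r\le t}\langle\bar x_r,g_r\rangle\le\tilde L_t(P)+9k\lambda/\eta_t .$$
Taking expectations and using (6),
$$R^{sd}(t,P)\le\frac{9k\lambda}{\eta_t}+2kD\sum_{r\le t}\eta_r\le13k\sqrt{D\lambda t}.\qquad∎$$

### C. Hop Limits

*Proof of Theorem 6.* The nodes are $s,a,b_1,\dots,b_m,d$. The links $(s,a)$, $(a,b_j)$ and $(b_j,d)$ always have loss zero. The remaining links are $e_j=(s,b_j)$. In the null instance, they have independent Bernoulli$(1/2)$ losses.

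Only the pairs $(s,b_j)$ and $(s,d)$ can use $e_j$. Because of the hop limit, $(s,d)$ must use one of the links $e_1,\dots,e_m$ in every slot.

Suppose that all regrets in the null instance are below $\sqrt{mt}/32$, since otherwise we are done. The pair $(s,b_j)$ has a lossless two-hop route through $a$. It therefore uses $e_j$ at most $\sqrt{mt}/16\le t/m$ times in expectation. Choose $j$ such that $(s,d)$ also uses $e_j$ at most $t/m$ times in expectation. Then $e_j$ is observed in at most $2t/m$ slots in expectation.

In the alternative instance, lower the mean of $e_j$ by $\epsilon=\frac18\sqrt{m/t}$. One observation of $e_j$ contributes Kullback–Leibler divergence $-\frac12\ln(1-4\epsilon^2)\le4\epsilon^2$. By the chain rule, the divergence from the null law of the observed history to the alternative law is at most $(2t/m)\cdot4\epsilon^2=1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$.

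In the alternative instance, $(s,d)$ thus uses $e_j$ at most $t/m+t/4\le3t/4$ times in expectation. Its regret against the path through $b_j$ is at least $\epsilon t/4=\sqrt{mt}/32$. ∎

## IX. Conclusion and Future Work

When neighboring nodes exchange traffic and share their measurements, every pair can learn its route under attack at the full-information rate. This needs no probes, and the pairs that supply the measurements have the same guarantee as all others.

Our model assumes that measurements are shared within one slot and that losses do not depend on the current load. Removing these assumptions is a natural next step. Two other questions remain open: the optimal rate for single-sink traffic at large degree, and the minimax regret of each fixed network and traffic pattern.
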